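# Sharp Interaction Bounds for Asymmetric Shapley Values on Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much excess credit Asymmetric Shapley Values (ASV) can assign when they are computed from generalized additive models (GAMs). Kelen, Petreczky, Kersch and Benczúr bounded the excess by a covariance when one group of features is revealed entirely before another. We first sharpen their inequality to an identity. We then allow any ordering. If two groups with maximal correlation $\rho$ are revealed in $k$ alternating runs, the worst-case excess, as a fraction of the explained variance, is $(1+O(1/\ln k))\sin\min\{\rho\ln k/\pi,\pi/2\}$, uniformly in $\rho$. Last, we treat the total excess of all features under the root-cause weighting of a causal graph with $n$ vertices and depth $h$. The same sine law holds asymptotically, with $k$ replaced by $\ln n$ for $h=2$ and by $\sqrt{nh}$ for $h\ge3$. For symmetric Shapley values the total excess is $O(\rho)$ in every dimension.

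## I. Introduction

Attribution methods of Shapley type reveal the inputs of a model one at a time and credit each with the improvement it brings. SHAP [1] averages over all orderings. ASV [2] keeps only the orderings that agree with causal knowledge, so that information shared by a cause and its effect goes to the cause. The scheme presumes that a variable can only lose credit by coming late.

Kelen et al. [3] showed that this presumption can fail, and proposed GAMs as a remedy. Let $W(A;B)$ be the explained variance that a group $B$ gains by being revealed after a group $A$. Their main result [3, Theorem VI.2] is

$$W(A;B)\le-2\operatorname{cov}(F_A,F_B),\tag{1}$$

provided that the best additive predictor splits as $F_A+F_B$.

In a causal graph, however, two subsystems may each have variables on many levels, so their variables are interleaved. Even if each step of the ordering creates little excess, the steps may add up. This leads to three questions.

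- **RQ1** What is the interaction of two consecutive groups?
- **RQ2** How large can it become when the groups are interleaved?
- **RQ3** How does the total excess depend on the causal graph?

The main result, Theorem V.1, answers RQ2 with asymptotically matching upper and lower bounds. It needs no splitting of the predictor and no assumption on the dependence within a group. Theorems VI.1 and VI.2 use it to answer RQ3, again with the exact leading constant.

Section II discusses earlier work and Section III fixes notation. Sections IV, V and VI take the three questions in turn. The longer proofs are in the Appendix.

## II. Related literature

The closest work is [3], whose framework we use. Later papers on ASV study its behavior under suppression and mediation [4], its use with high-dimensional features [5], and its computation [6]. Karakulev and Singh [7] prove sharp bounds on the change in fixed-order and Shapley attributions when a binary target is perturbed. Here the target is fixed, and the error comes from dependence between features.

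In linear regression, positive interaction is the classical phenomenon of suppression or enhancement [8]. Das and Kempe [9] bound the ratio of the sum of the individual $R^2$ values to the joint $R^2$ by the extreme eigenvalues of the correlation matrix. This controls the signed sum of all interactions, in which gains and losses cancel. It does not control the gains alone.

Sequential attribution is tied to the Cholesky factorization, whose sensitivity in spectral norm is logarithmic in the dimension [10], [11]. The logarithm comes from triangular truncation, whose norm is asymptotic to $(\ln k)/\pi$ [12], [13]. The order $\rho\log k$ for small $\rho$ is therefore to be expected from these works. Our upper bound integrates the standard derivative of the Cholesky factor [14], and our lower bound exponentiates a Hilbert-type matrix of the kind that is extremal for truncation. To our knowledge, the sine law and its dependence on the causal graph are new.

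For causal graphs we also use Bradley's variance inequality [15], Owen's multilinear extension [16], and the idea of bounding total influence by Markov's polynomial inequality [17]. The combinatorial tools are Stanley's poset polytopes [18] and the antichain inequality of Edelman, Hibi and Stanley [19].

## III. Background

### A. Variance reduction with GAMs

Let $X_j$, $j\in N=\{1,\dots,n\}$, be features, and let $T$ be a centered, square-integrable target. Let $H_j$ be the space of centered, square-integrable functions of $X_j$. For $S\subseteq N$, let $H_S$ be the closure of $\sum_{j\in S}H_j$ and $P_S$ the orthogonal projection onto it. The best additive predictor from $S$ is $P_ST$, and it explains the variance

$$L(S)=\|P_ST\|^2.$$

We assume $L(N)>0$ and write $j$ for $\{j\}$. The interaction of disjoint sets is

$$W(A;B)=L(A\cup B)-L(A)-L(B).$$

These are the quantities $L^r_T$ and $W^r_T$ of [3].

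### B. Asymmetric Shapley Values

For an ordering $\sigma$ of $N$, let $R_j$ be the set of features before $j$. The credit of $j$ is

$$\phi_j^\sigma=L(R_j\cup j)-L(R_j)=L(j)+W(R_j;j).$$

Credits are nonnegative and sum to $L(N)$; the sign is opposite to that in [3]. For a distribution $\omega$ on orderings, the ASV is $\phi_j^\omega=\mathbb E_{\sigma\sim\omega}\phi_j^\sigma$. The *distal*, or root-cause, weighting of a directed acyclic graph is uniform on its topological orderings. The *depth* of the graph is the largest number of vertices on a directed path.

### C. Measuring dependence

The maximal correlation between additive models on disjoint sets is

$$\rho(A,B)=\sup\{\langle u,v\rangle:u\in H_A,\ v\in H_B,\ \|u\|,\|v\|\le1\}.$$

Put $\rho^*=\max_S\rho(S,N\setminus S)$. Our bounds involve the function

$$\Psi(\rho,k)=\sin\min\Big\{\frac{\rho\ln k}{\pi},\frac\pi2\Big\},\qquad k\ge1.$$

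It is nondecreasing and concave in $k$. For $c\ge1$ and $0\le\lambda\le1$,

$$\Psi(\rho,ck)\le\Psi(\rho,k)+\frac{\rho\ln c}{\pi},\qquad \Psi(\rho,k^\lambda)\ge\lambda\Psi(\rho,k).\tag{2}$$

For $k>1$ write $\bar\rho=\min\{\rho,\pi^2/(2\ln k)\}$. Then

$$\Psi(\rho,k)=\Psi(\bar\rho,k)\ge\frac{2}{\pi^2}\,\bar\rho\ln k.\tag{3}$$

The letter $C$ denotes an absolute constant that may change from line to line.

## IV. Interaction of consecutive groups

RQ1 has an elementary answer.

**Proposition IV.1 (Exact interaction).** *Always $|W(A;B)|\le\rho(A,B)L(A\cup B)$. If $P_{A\cup B}T=F_A+F_B$ with $F_A\in H_A$ and $F_B\in H_B$, then*

$$W(A;B)=-2\operatorname{cov}(F_A,F_B)-\|P_AF_B\|^2-\|P_BF_A\|^2.\tag{4}$$

*If moreover $F_A,F_B$ are nonzero and have correlation $r$, then*

$$W(A;B)\le-2\operatorname{cov}(F_A,F_B)-r^2\big(\|F_A\|^2+\|F_B\|^2\big).\tag{5}$$

*Proof.* The first claim is the eigenvalue argument of [9] applied to two blocks; see Appendix A. Put $c=\langle F_A,F_B\rangle$. From $P_AT=F_A+P_AF_B$ we get $L(A)=\|F_A\|^2+2c+\|P_AF_B\|^2$, and likewise for $B$. Subtracting both from $L(A\cup B)=\|F_A\|^2+\|F_B\|^2+2c$ gives (4). Finally, $\|P_AF_B\|^2\ge c^2/\|F_A\|^2=r^2\|F_B\|^2$, and symmetrically. ∎

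For two features that are jointly Gaussian with $T$, (5) is an equality. So it cannot be improved using only the covariance matrix of $(F_A,F_B)$. In [3, Example 4], the bound (1) is $49.5$, while (5) gives the true value $99/101$.

## V. Interaction under arbitrary orderings

Let $N$ be the disjoint union of $A$ and $B$. For any ordering $\sigma$, define

$$W^\sigma(A;B)=\sum_{j\in B}\phi_j^\sigma-L(B).$$

This is the credit that $B$ receives beyond what it explains alone. A *run* of $\sigma$ is a maximal stretch of consecutive features from one group. If $A$ precedes $B$, there are two runs and $W^\sigma=W$. With three runs, (1) already fails.

**Example 1 (Three runs).** Let $X_2,X_3,\xi$ be independent standard Gaussians, $X_1=X_2+X_3+\xi$ and $T=X_3$. Take $B=\{2\}$ and the natural ordering. Then $F_B=0$ and $L(B)=0$, but $W^\sigma=\frac12-\frac13>0$.

**Theorem V.1 (Sharp bound on the interaction).** *Let $k\ge2$ and $0<\rho\le1$.*

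*(a) If $\rho(A,B)\le\rho$ and $\sigma$ has at most $k$ runs, then for every target*

$$|W^\sigma(A;B)|\le\big(\Psi(\rho,k)+3\bar\rho\big)L(N).$$

*(b) There are at most $k$ features, jointly Gaussian with $T$ and with $\rho^*\le\rho$, such that for some $A$, $B$ and $\sigma$*

$$W^\sigma(A;B)\ge\big(\Psi(\rho,k)-4\bar\rho\big)L(N).$$

*Hence, by (3), the supremum of $W^\sigma/L(N)$ under the hypotheses of (a) is $(1+O(1/\ln k))\Psi(\rho,k)$, uniformly in $\rho$.*

The proof is in Appendices B–D. Applying Proposition IV.1 run by run gives only $O(k\rho)$. For $k=1000$ and $\rho=0.02$ that estimate is vacuous, while (a) keeps the excess below 11% of the explained variance.

**Example 2 (Complete misattribution).** Let $k$ be even and $\rho=\pi^2/(2\ln k)\le1/4$. In the construction of Appendix D, the group $B$ receives all the credit, although $L(B)\le4\rho^2L(N)$. Conversely, if $\rho\ln k\le c<\pi^2/2$, part (a) gives $W^\sigma/L(N)\le\sin(c/\pi)+o(1)$ as $k\to\infty$. Thus $\rho\ln k=\pi^2/2$ is the threshold for complete misattribution.

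Like (1), the upper bound can be expressed through the fitted models alone.

**Corollary V.2 (Fitted components).** *Let $S_1\subset\dots\subset S_k$ be the sets revealed at the ends of the runs. Suppose that $P_{S_m}T=a_m+b_m$ with $a_m\in H_{A\cap S_m}$ and $b_m\in H_{B\cap S_m}$. Let $\hat\rho$ be the largest canonical correlation between $(a_1,\dots,a_k)$ and $(b_1,\dots,b_k)$. Then*

$$W^\sigma(A;B)\le\big(\Psi(\hat\rho,k)+3\hat\rho\big)L(N).$$

See Appendix C. Here $\hat\rho\le\rho(A,B)$, and $\hat\rho$ is computed from a covariance matrix of order $2k$.

## VI. ASV on causal graphs

For RQ3, define the *total excess* of a weighting by

$$\mathcal E^\omega=\frac1{L(N)}\sum_{j\in N}\big(\phi_j^\omega-L(j)\big)_+=\frac1{L(N)}\sum_{j\in N}\big(\mathbb E_\omega W(R_j;j)\big)_+ .$$

It lies in $[0,1]$ and is convex in $\omega$. It vanishes exactly when no feature receives more than its own predictive power.

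A weighting is *layered* if it reveals the parts of an ordered partition of $N$ in turn, each in uniformly random order.

**Theorem VI.1 (Layered weightings).** *If $\rho^*\le\rho$ and $\omega$ has $h$ layers, then*

$$\mathcal E^\omega\le\Psi(\rho,h)+C\rho,$$

*whatever the number of features. For each $h\ge2$, some example with at most $h$ layers has $\mathcal E^\omega\ge\Psi(\rho,h)-4\rho$.*

See Appendix E. The case $h=1$ says that symmetric Shapley values have total excess $O(\rho)$. The logarithmic growth is therefore a cost of asymmetry.

For general graphs, the depth alone does not control the excess. Let $\mathcal E(n,h,\rho)$ be the supremum of $\mathcal E^\omega$ over the distal weightings of graphs with at most $n$ vertices and depth at most $h$, and over all features and targets with $\rho^*\le\rho$.

**Theorem VI.2 (Arbitrary causal graphs).** *As $n\to\infty$, uniformly in $0<\rho\le1$ and $2\le h\le n$,*

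$$\mathcal E(n,h,\rho)=(1+o(1))\begin{cases}\Psi(\rho,\ln n),&h=2,\\ \Psi(\rho,\sqrt{nh}),&h\ge3.\end{cases}$$

*This remains true if the law of the features must be Markov with respect to the graph.*

The proof is in Appendices F and G. For the upper bound with $h\ge3$, we show that every distal weighting is a mixture of layered weightings with at most $5\sqrt{nh}$ layers on average. For the lower bounds, uninformative variables force causally unordered features into a nearly fixed order.

## VII. Conclusions

Under the GAM restriction, the worst-case excess credit of ASV follows one sine law. Its argument is the maximal correlation times the logarithm of an effective length. That length is the number of runs for a fixed ordering, the number of layers for a layered weighting, and $\ln n$ or $\sqrt{nh}$ for a general graph.

The results concern population quantities and squared error. We have not optimized the lower-order constants, and the upper and lower bounds are close only at very large lengths. At practical sizes, the useful statements are the upper bounds of Theorem V.1 and Corollary V.2. The extremal laws in Theorem VI.2 are Markov but not faithful to their graphs, and stronger structural assumptions may give smaller bounds.

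## Appendix

### A. Coordinates for two groups

Appendices A–C use only that the $H_j$ are closed subspaces of a real Hilbert space. The number $W^\sigma$ is a difference of two numbers in $[0,L(N)]$, so $|W^\sigma|\le L(N)$. We may therefore assume $\rho(A,B)\le\rho<1$.

We may also assume finite dimension. Indeed, choose finite-dimensional $H_j'\subseteq H_j$ such that, for every $S$, the space $\sum_{j\in S}H_j'$ contains a vector within $\epsilon$ of $P_ST$. This changes each $L(S)$ by at most $\epsilon^2$ and does not increase $\rho(A,B)$. Finally, normalize $L(N)=1$.

Build an orthonormal basis of $H_A$ by extending it one $A$-run at a time, and do the same for $H_B$. Since $\rho<1$, their union is a basis of $H_N$. List it in the order of the runs, in at most $k$ blocks, and let $J$ map coefficient vectors to $H_N$. Then

$$J^*J=\mathrm{Id}+E,\qquad\|E\|\le\rho,$$

because $E$ consists of the inner products between the two bases. Put $b=J^*T$, and let $D$ be the projection onto the $B$-coordinates. We have $L(B)=\|Db\|^2$ and $1=b^\top(\mathrm{Id}+E)^{-1}b$. Hence

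$$L(A)+L(B)=\|b\|^2\in[1-\rho,1+\rho].\tag{6}$$

Taking $N=A\cup B$, this proves the first claim of Proposition IV.1.

### B. Lemma on triangular truncation

For a real matrix $M$ with $k\times k$ blocks, let $\mathcal T(M)$ keep the blocks above the diagonal, halve the diagonal blocks, and delete the rest. The following estimate is essentially in [13].

**Lemma B.1.** $\|\mathcal T(M)\|\le\tau_k\|M\|$, *where* $\tau_k=(\ln k)/\pi+1.14$.

*Proof.* Write $\mathcal T(M)=(M+M')/2$, where $M'_{lm}=\operatorname{sgn}(m-l)M_{lm}$. Let $x_j=(2j-1)\pi/k$ for $1\le j\le k$. For $0<d<k$ we have $\sum_j\cos(dx_j)=0$ and

$$\cot(x/2)\sin(dx)=1+2\sum_{e=1}^{d-1}\cos(ex)+\cos(dx).$$

So $\operatorname{sgn}d=\frac1k\sum_j\cot(x_j/2)\sin(dx_j)$ for $|d|<k$.

The matrix with blocks $\sin((m-l)x_j)M_{lm}$ is the entrywise imaginary part of a unitary conjugate of $M$, so its norm is at most $\|M\|$. Thus $\|M'\|$ is at most $\|M\|$ times

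$$\frac1k\sum_j|\cot(x_j/2)|\le\frac4\pi\sum_{j\le k/2}\frac1{2j-1}\le\frac4\pi+\frac2\pi\ln k.$$

The lemma follows because $\frac12+\frac2\pi<1.14$. ∎

### C. Proofs of Theorem V.1(a) and Corollary V.2

Put $x=\rho\ln k/\pi$. If $x\ge\pi/2$ or $\rho\ge1/3$, the claim follows from $|W^\sigma|\le1$. So assume $x<\pi/2$ and $\rho<1/3$. Then $\bar\rho=\rho$.

*Turning on the dependence.* On invertible block upper triangular matrices, consider the equation

$$\dot U_t=\mathcal T(M_t)U_t,\qquad M_t=U_t^{-\top}EU_t^{-1},\qquad U_0=\mathrm{Id}.$$

Since $\mathcal T(M_t)+\mathcal T(M_t)^\top=M_t$, a solution satisfies $U_t^\top U_t=\mathrm{Id}+tE$. So $U_t$ and $U_t^{-1}$ stay bounded, and the solution exists on $[0,1]$.

Let $y_t=U_t^{-\top}b$, so that $y_0=b$. The map $JU_1^{-1}$ is an isometry onto $H_N$, and its first $m$ blocks of columns span the space revealed by the first $m$ runs. The coordinates of $P_NT$ in this orthonormal basis are $y_1$. Therefore $\|y_1\|=1$ and

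$$W^\sigma=\|Dy_1\|^2-\|Dy_0\|^2.\tag{7}$$

*Bounding the rotation.* We have $\dot y_t=-\mathcal T(M_t)^\top y_t$. Subtracting a multiple of $\mathrm{Id}$ from $M_t$ changes this vector only by a multiple of $y_t$. So, for every real $c$, the speed of $y_t/\|y_t\|$ is at most $\tau_k\|M_t-c\,\mathrm{Id}\|$.

The symmetric matrix $M_t$ is similar to $(\mathrm{Id}+tE)^{-1}E$. Its spectrum thus lies in $[-\rho/(1-t\rho),\,\rho/(1+t\rho)]$. Take $c$ to be the midpoint of this interval. The angle between $y_0$ and $y_1$ is then at most

$$\tau_k\int_0^1\frac{\rho\,dt}{1-t^2\rho^2}=\tau_k\operatorname{artanh}\rho\le(x+1.14\rho)(1+\rho/8)\le x+2\rho.$$

If $y,z$ are unit vectors at angle $\theta$, the nonzero eigenvalues of $yy^\top-zz^\top$ are $\pm\sin\theta$. Hence $|\|Dy\|^2-\|Dz\|^2|\le\sin\theta$. By (6), normalizing $y_0$ changes $\|Dy_0\|^2$ by at most $\rho$. Now (7) gives

$$|W^\sigma|\le\sin\min\{x+2\rho,\pi/2\}+\rho\le\Psi(\rho,k)+3\rho.\qquad∎$$

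For the corollary, put $a_{k+1}=b_{k+1}=0$. Replace run $m$ by the single subspace $\operatorname{span}(a_m,a_{m+1})$ if it is an $A$-run, and by $\operatorname{span}(b_m,b_{m+1})$ otherwise. Since runs alternate, the sum of the first $m$ new subspaces lies in $H_{S_m}$ and contains $a_m+b_m$. So the credit of each run is unchanged, while $L(B)$ cannot increase. The new groups have maximal correlation $\hat\rho$, and part (a) applies. ∎

### D. Proof of Theorem V.1(b)

We use two classical facts.

First, suppose that a covariance matrix $\Gamma$ has spectrum in $[e^{-\rho},e^\rho]$. Then linear forms in disjoint sets of coordinates have correlation at most $\tanh\rho\le\rho$ (Wielandt's inequality). Indeed, let $u,v$ have disjoint supports, with $u^\top\Gamma u=v^\top\Gamma v=1$ and $u^\top\Gamma v=\gamma$. Since $\|u+v\|=\|u-v\|$, we get $(1+\gamma)/(1-\gamma)\le e^{2\rho}$.

Second, for two jointly Gaussian vectors, the maximal correlation over all square-integrable functions equals the maximum over linear functions [20].

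Note also that if $(X,T)$ is centered and jointly Gaussian, then $\mathbb E[T\mid X_S]$ is linear, so $P_ST$ is the linear regression on $X_S$.

**Lemma D.1.** *Let $k$ be even, let $0<\rho\le\pi^2/(2\ln k)$, and let $B$ be the set of even indices. There are jointly Gaussian $X_1,\dots,X_k,T$ with $L(N)=1$ such that the covariance matrix of $X$ has spectrum in $[e^{-\rho},e^\rho]$, so that $\rho^*\le\rho$. In the natural ordering they satisfy $\phi_j\le2/k$ for all $j$, and*

$$\sum_{j\in B}\phi_j-\max\Big\{L(B),\sum_{j\in B}L(j)\Big\}\ge\Psi(\rho,k)-3.85\rho .$$

*Proof.* If $\rho>0.26$, the right side is negative. Independent standard features with $T=k^{-1/2}\sum_jX_j$ then suffice. So assume $\rho\le0.26$.

*The features.* Define a strictly lower triangular matrix by

$$Z_{j,j-m}=\frac{2\sin(\pi m/2)}{m},\qquad1\le m<j\le k.$$

The matrix $Z+Z^\top$ is Toeplitz with symbol $\pi\operatorname{sgn}\cos x$, so its norm is at most $\pi$. Differentiating $\|e^{tZ}u\|^2$ gives $\|e^{tZ}\|\le e^{\pi|t|/2}$ for real $t$. Put $\Lambda=e^{\rho Z/\pi}$ and $X=\Lambda\xi$, where $\xi$ is a standard Gaussian vector. The covariance $\Lambda\Lambda^\top$ has the required spectrum.

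*An approximate eigenvector.* Let $v_j=k^{-1/2}\mathrm i^{-j}$, where $\mathrm i^2=-1$. Then $(Zv)_j=\mathrm i\ell_jv_j$, where

$$\ell_j=\sum_{m<j,\ m\text{ odd}}\frac2m\in[\ln j,\ \ln j+2].$$

Consequently

$$\|(Z-\mathrm i\ln k)v\|^2\le4+\frac1k\sum_j\ln^2(k/j)\le4+\int_0^1\ln^2u\,du=6.$$

Put $\theta=\rho\ln k/\pi\le\pi/2$. Integrating the derivative of $e^{t(Z-\mathrm i\ln k)}v$ over $0\le t\le\rho/\pi$ gives

$$\|\Lambda v-e^{\mathrm i\theta}v\|\le\sqrt6\,e^{\rho/2}\rho/\pi.\tag{8}$$

*The target.* For real $\psi$, put $y(\psi)=\sqrt2\operatorname{Re}(e^{\mathrm i\psi}v)$. This is a unit vector, and its restriction to $B$ has norm $|\cos\psi|$. Take $\psi=\pi/4-\theta/2$ and $T=y(\psi)^\top\xi$. Since $\Lambda$ is lower triangular and invertible, $\phi_j=y_j(\psi)^2\le2/k$, and $\sum_{j\in B}\phi_j=\cos^2\psi$.

The covariance of $X$ with $T$ is $b=\Lambda y(\psi)$. Both $L(B)$ and $\sum_{j\in B}L(j)$ are at most $e^\rho\|b_B\|^2$. Put $c=\cos(\psi+\theta)\in[0,1/\sqrt2]$. By (8) and $\rho\le0.26$,

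$$e^{\rho/2}\|b_B\|\le e^{\rho/2}c+\frac{\sqrt{12}}{\pi}e^\rho\rho\le c+1.9\rho.$$

The square of the right side is at most $c^2+3.85\rho$. Finally, $\cos^2\psi-c^2=\sin\theta$. ∎

For even $k$, part (b) is Lemma D.1 with $\bar\rho$ in place of $\rho$. For odd $k$, use $k-1$ features and the same $\bar\rho$. By (2) this loses at most $\bar\rho\ln(3/2)/\pi<0.13\bar\rho$. Example 2 is the case $\theta=\pi/2$, where $\psi=c=0$. ∎

### E. Proof of Theorem VI.1

The lower bound follows from Lemma D.1 with singleton layers, treating odd $h$ as above.

In the rest of this appendix and in Appendix F, normalize $L(N)=1$ and assume $\rho^*\le\rho\le1/5$. For larger $\rho$, any bound of the form $\mathcal E^\omega\le\Psi+C\rho$ is trivial.

Fix disjoint sets $S,I$ and put $\Delta=L(S\cup I)-L(S)$. For $p\in[0,1]^I$, let $R_p$ contain each $i\in I$ independently with probability $p_i$. Define

$$g(p)=\mathbb E L(S\cup R_p)-L(S),\qquad d_j(p)=\partial_jg(p).$$

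Thus $d_j(p)$ is the expected gain from adding $j$ to $S\cup(R_p\setminus j)$.

**Lemma E.1.** *For all $p,p'\in[0,1]^I$, we have $\sum_{j\in I}|d_j(p)-d_j(p')|\le C\rho\Delta$.*

*Proof.* Put $\kappa=(1+\rho)/(1-\rho)$ and let $f_j\in H_j$. Changing the signs of some of the $f_j$ changes $\|\sum f_j\|^2$ by a factor in $[\kappa^{-1},\kappa]$. Averaging over all signs, as in [15], gives

$$\kappa^{-1}\sum\|f_j\|^2\le\Big\|\sum f_j\Big\|^2\le\kappa\sum\|f_j\|^2.$$

On $\bigoplus_{j\in I}H_j$, define $Jf=(\mathrm{Id}-P_S)\sum_{j\in I}f_j$. Put $\Gamma=J^*J$ and $b=J^*T$. Minimizing the last display over the components in $S$ shows that $\kappa^{-1}\le\Gamma\le\kappa$. So $E=\mathrm{Id}-\Gamma$ has norm at most $\epsilon=\kappa-1\le5\rho/2\le1/2$. For $R\subseteq I$,

$$L(S\cup R)-L(S)=\langle b_R,\Gamma_{RR}^{-1}b_R\rangle=\sum_{m\ge0}\langle b_R,(E_{RR})^mb_R\rangle.$$

In particular, $\|b\|^2\le\kappa\Delta$.

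Let $q_m(p)$ be the expectation of the $m$th term at $R=R_p$. Each product in the expansion of that term involves at most $m+1$ indices. So $q_m$ is a polynomial of degree at most $m+1$, bounded on the cube by $\epsilon^m\kappa\Delta$.

Let $q$ be any polynomial of degree $d$ with $|q|\le1$ on the cube. Markov's inequality on the segment from $p$ to $z$ gives $|\nabla q(p)\cdot(z-p)|\le2d^2$. Apply this to two opposite vertices chosen according to the signs of $\nabla q(p)$. It follows that $\|\nabla q(p)\|_1\le4d^2$.

Since $\nabla q_0$ is constant, the sum in the lemma is at most $8\kappa\Delta\sum_{m\ge1}(m+1)^2\epsilon^m\le C\rho\Delta$. ∎

As $\Delta=\int_0^1\sum_jd_j(u\mathbf1)\,du$, comparison with $p'=0$ gives

$$\Big|\Delta-\sum_{j\in I}\big(L(S\cup j)-L(S)\big)\Big|\le C\rho\Delta.\tag{9}$$

Given an ordered partition $I_1,\dots,I_h$ of $N$, let $S_l$ be the union of the parts before $I_l$. The *rounded credit* of $j\in I_l$ is $\hat\phi_j=L(S_l\cup j)-L(S_l)$.

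**Lemma E.2.** $\sum_j(\hat\phi_j-L(j))_+\le\Psi(\rho,h)+C\rho$.

*Proof.* Let $B=\{j:\hat\phi_j>L(j)\}$. Let $\sigma$ list the parts in order, with the members of $B$ first in each part. It has at most $2h$ runs.

Apply (9) to each pair $(S_l,B\cap I_l)$ and sum. This gives $\sum_{j\in B}\hat\phi_j\le\sum_{j\in B}\phi_j^\sigma+C\rho$. Applied to $(\emptyset,B)$, it gives $L(B)\le\sum_{j\in B}L(j)+C\rho$. So the sum in the lemma is at most $W^\sigma(N\setminus B;B)+C\rho$. Now use Theorem V.1(a) and (2). ∎

For a layered weighting, order $I_l$ by independent uniform times in $[0,1]$. Conditioning on the time of $j\in I_l$ gives Owen's formula $\phi_j^\omega=\int_0^1d_j(u\mathbf1)\,du$, with $(S,I)=(S_l,I_l)$. Also $\hat\phi_j=d_j(0)$. The increments $\Delta$ of the layers sum to one, so Lemma E.1 gives $\sum_j|\phi_j^\omega-\hat\phi_j|\le C\rho$. Lemma E.2 completes the proof. ∎

### F. Upper bounds in Theorem VI.2

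Write $i\prec j$ if $i$ is a proper ancestor of $j$. Let the vector $t$ of *arrival times* be uniform on the order polytope

$$\{t\in[0,1]^n:t_i\le t_j\text{ whenever }i\prec j\}.$$

This polytope consists of one congruent simplex for each topological ordering. Sorting $t$ therefore samples the distal weighting, and the sorted values are distributed as the order statistics of $n$ independent uniform variables.

We prove $\mathcal E^\omega\le\Psi(\rho,\lambda)+C\rho$, with $\lambda=\sqrt{nh}$ for any depth and $\lambda=\ln n$ for depth two and $n\ge3$. Together with $\mathcal E^\omega\le1$ and (3), this gives $\mathcal E^\omega\le(1+O(1/\ln\lambda))\Psi(\rho,\lambda)$. Smaller graphs are covered by adding isolated vertices with constant features.

**Any depth.** Put $g_j=t_j-\max_{i\prec j}t_i$, where an empty maximum is zero. Stanley [18] showed that $t\mapsto g$ is a volume-preserving bijection onto the chain polytope

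$$\mathcal C=\Big\{g\ge0:\sum_{j\in Q}g_j\le1\text{ for every chain }Q\Big\}.$$

Let $V_j$ be the $(n-1)$-dimensional volume of its facet $g_j=0$. Since $\mathcal C$ is closed under decreasing a coordinate to zero, $\Pr(g_j\le\delta)\le\delta V_j/\operatorname{vol}\mathcal C$.

If $I$ is an antichain, its indicator vector lies in $\mathcal C$. The pyramids with this apex over the facets $g_j=0$, $j\in I$, have height one and disjoint interiors. So $\sum_{j\in I}V_j\le n\operatorname{vol}\mathcal C$, which is the inequality of [19]. The vertices split into at most $h$ antichains, and hence

$$\sum_j\Pr(g_j\le\delta)\le nh\delta.\tag{10}$$

The same holds for the gaps to descendants, by reversing time.

Divide $[0,1]$ into $M=\lceil2\sqrt{nh}\rceil$ equal cells. Call a vertex *tied* if it shares its cell with an ancestor or a descendant. By (10), the number $Y$ of tied vertices has $\mathbb EY\le2nh/M$.

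Condition on the cell of every vertex. The constraints between different cells then hold automatically. So the untied times are uniform on their cells, independent of each other and of the tied times.

Next condition on the tied times, which refine the cells into $M+Y$ intervals, and on the interval containing each untied vertex. The resulting weighting is layered, with one layer for each tied vertex and at most one for each interval. The expected number of layers is at most $M+2\mathbb EY\le5\sqrt{nh}$. Theorem VI.1, the convexity of $\mathcal E^\omega$, the concavity of $\Psi$ and (2) give the claim.

**Depth two.** Use the grid $\{2^{-m},1-2^{-m}:m\ge1\}$, and let $c(u)$ be the largest grid point not exceeding $u$. The occupied cells define an ordered partition of $N$. Their number is at most

$$\log_2(1/t_{\min})+\log_2(1/(1-t_{\max})),$$

which has expectation $O(\ln n)$. Let $\phi_j$ be the credits in the ordering by $t$, and $\hat\phi_j$ the rounded credits of this partition. By Lemma E.2 and Jensen's inequality, it suffices to prove

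$$\sum_j|\mathbb E(\phi_j-\hat\phi_j)|\le C\rho.\tag{11}$$

Given the times of the non-sources, the sources have independent times, uniform on intervals $(0,u_j)$. Cut $(0,u_j)$ at all points $2^{-m}\le u_j/2$. A piece that starts at $a=2^{-m}$ has length at least $a$ and lies in the window $J_a=[a,\min\{4a,1\}]$.

Fix $a$, and let $G_a$ be the set of sources whose time falls in their piece starting at $a$. Condition on $G_a$ and on all times outside $G_a$. The remaining times are independent, with densities at most $1/a$ on $J_a$. The set $S$ of vertices arriving before $J_a$ and the set $I$ of vertices arriving in $J_a$ are now fixed. Put $\Delta_a=L(S\cup I)-L(S)$, and let $p_i(u)$ be the conditional probability that $t_i<u$.

For $j\in G_a$, the conditional mean of $\phi_j-\hat\phi_j$ is

$$\int_{J_a}\big[d_j(p(u))-d_j(p(c(u)))\big]\,p_j'(u)\,du.$$

Here we used that $c(u)\in J_a$ for $u\in J_a$. Since $p_j'\le1/a$ and $|J_a|\le3a$, Lemma E.1 bounds the sum of the absolute values of these means by $C\rho\Delta_a$. Thus

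$$\sum_j\big|\mathbb E\big[(\phi_j-\hat\phi_j)\mathbf1_{j\in G_a}\big]\big|\le C\rho\,\mathbb E\Delta_a.$$

Almost surely, each source belongs to exactly one $G_a$ and each time lies in at most two windows. So $\sum_a\Delta_a\le2$, and summing over $a$ bounds the part of (11) due to sources.

The other vertices have no descendants. Given the source times, their times are independent and uniform on intervals $(l_j,1)$. Use the mirrored pieces and the windows $[\max\{0,1-4a\},1-a]$. The left endpoint of each window is zero or a grid point, so $c(u)$ again stays in the window. The same argument completes (11). ∎

### G. Lower bounds in Theorem VI.2

Consider a graph with *active* vertices $1,\dots,k$, where $k$ is even. Suppose that they form $K$ consecutive segments of equal length, each a directed path in increasing order. Suppose also that two inactive sources $U,V$ are parents of every active vertex.

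An ordering *violates* the boundary between two adjacent segments if some active vertex after the boundary precedes some active vertex before it.

**Lemma G.1.** *If a distal ordering violates at most $\eta K$ boundaries on average, then there are a Markov law with $\rho^*\le\rho$ and a target such that*

$$\mathcal E^\omega\ge\big(1-C\eta-C/\ln k\big)\Psi(\rho,k).$$

*Proof.* Give the inactive vertices independent uniform features on $[0,1)$. Realize the Gaussian vector of Lemma D.1, with parameter $\bar\rho$, as a measurable function of $(X_U+X_V)\bmod1$, and use it for the active features. Each active feature is then a function of its parents, and the law is Markov.

Each inactive feature, taken alone, is independent of the whole active vector. Its space $H_j$ is thus orthogonal to $T$ and to every other $H_i$. So the inactive features change neither $L$ nor $\rho^*$.

For a given ordering, cut the active vertices into blocks at the boundaries that are not violated. Each block has the same active predecessors as in the natural ordering, and so the same total credit $\Delta$. A block consisting of one segment keeps all its individual credits.

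If $Y$ boundaries are violated, the other blocks contain at most $2Y$ segments. Since $\phi_j\le2/k$ in the natural ordering, their total credit is at most $4Y/K$.

In such a block, replace each feature by the line spanned by its residual after regression on the earlier blocks. The covariance matrix of the residuals is a Schur complement, so its spectrum still lies in $[e^{-\bar\rho},e^{\bar\rho}]$. By Wielandt's inequality and Theorem V.1(a), the total credit of the even indices in the block is within $(\Psi+3\bar\rho)\Delta$ of a number that does not depend on the ordering. Here $\Psi=\Psi(\rho,k)$.

Comparing with the natural ordering and taking expectations gives

$$\mathcal E^\omega\ge\Psi-4\bar\rho-8\eta(\Psi+3\bar\rho).$$

Now apply (3). ∎

By (2), it remains to construct graphs with $\eta=o(1)$ and $\ln k\ge(1-o(1))\ln\lambda$, where $\lambda=\ln n$ for $h=2$ and $\lambda=\sqrt{nh}$ for $h\ge3$.

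**Depth two.** Let $k$ be the largest even integer at most $\ln n/(3\ln\ln n)$. Put $K=k$ and $M=k^2$. Besides $U$ and $V$, give active vertex $i$ its own $M^i-1$ parents. For large $n$, the graph has at most $k^{3k}\le n$ vertices.

First omit the constraints involving $U,V$. Then the active times are independent, and $t_i$ is distributed as the maximum of $M^i$ uniform variables. So $\Pr(t_{i+1}<t_i)\le1/M$ and $\Pr(\max\{t_U,t_V\}>t_1)\le2/M$. The event

$$\max\{t_U,t_V\}<t_1<\dots<t_k$$

therefore has probability at least $1-2/k$. It implies the omitted constraints, so conditioning on them only increases its probability. We may take $\eta=2/k$.

**Depth at least three.** For large $n$, put

$$q=\lceil\ln n\rceil,\qquad \ell=\min\{h-2,\lfloor n/(16q)\rfloor\}.$$

Let $K$ be the largest even integer at most $\sqrt{n/(4q\ell)}$. Take $K$ segments of length $\ell$, so that $k=K\ell$. Since $\ell\ge h/(32q)$,

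$$k\ge\tfrac14\sqrt{n\ell/q}\ge\sqrt{nh}/(23q),$$

which is large enough.

Let $j_r$ be the first vertex of segment $r$, for $1\le r\le K$, and put

$$\alpha_r=q\ell(K+r),\qquad\beta_r=q\ell(2K-r),\qquad m=\alpha_r+\beta_r=3qk.$$

Both $\alpha_r$ and $\beta_r$ are at least $qk$. For each $r$, add $\alpha_r$ sources with edges to all active $i\ge j_r$, and $\beta_r$ sinks with edges from all active $i\le j_r$. Two of the sources with $r=1$ serve as $U,V$. The graph has depth at most $\ell+2\le h$, and it has $k+Km\le4qK^2\ell\le n$ vertices.

Let $\Omega\subset(0,1)^k$ be the convex set of vectors that increase along each segment. After integrating out the inactive times, the active times have density on $\Omega$ proportional to

$$f(t)=\prod_{r=1}^K\Big(\min_{i\ge j_r}t_i\Big)^{\alpha_r}\Big(1-\max_{i\le j_r}t_i\Big)^{\beta_r}.$$

Put $z_i=\alpha_r/m=(K+r)/(3K)$ for $i$ in segment $r$. The $r$th factor of $f$ is log-concave and is at most $t_{j_r}^{\alpha_r}(1-t_{j_r})^{\beta_r}$, so it is maximal at $z$. Hence $f((1-\epsilon)t+\epsilon z)\ge f(t)$ for $0<\epsilon<1$. Since $z\in\overline\Omega$, a change of variables also gives

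$$\int_\Omega f((1-\epsilon)t+\epsilon z)\,dt\le(1-\epsilon)^{-k}\int_\Omega f.$$

Fatou's lemma, applied to the nonnegative difference quotients, yields

$$\mathbb E\big[(z-t)\cdot\nabla\ln f(t)\big]\le k.\tag{12}$$

Fix $r$ and write $j=j_r$. Let the minimum in the $r$th factor be attained at $a\ge j$ and the maximum at $b\le j$, so that $t_a\le t_j\le t_b$. The contribution of this factor to $(z-t)\cdot\nabla\ln f$ is

$$\begin{aligned}\frac{\alpha_rz_a}{t_a}+\frac{\beta_r(1-z_b)}{1-t_b}-m&\ge m\Big[\frac{z_j^2}{t_j}+\frac{(1-z_j)^2}{1-t_j}-1\Big]+\alpha_r(z_a-z_j)+\beta_r(z_j-z_b)\\&\ge qk(z_a-z_b)\ \ge\ 0.\end{aligned}$$

The bracket is nonnegative by the Cauchy–Schwarz inequality.

Suppose that the boundary before segment $r$ is violated. Then $t_a<t_b$, so $a$ and $b$ are not both equal to $j$. If $b\ne j$, then $b$ lies in an earlier segment. If $a\ne j$, then $t_a<t_j$, so $a$ lies in a later segment. In either case $z_a-z_b\ge1/(3K)$.

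By (12), the expected number of violated boundaries is therefore at most $3K/q$. Lemma G.1 applies with $\eta=3/q=o(1)$, uniformly in $h$. This completes the proof of Theorem VI.2. ∎
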